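# Faithful Local Explanations Imply Global Ones under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local explainers rest on the premise that a model too complex to be summarized globally may still be simple around each instance. We determine how far this premise can hold for bounded regression models with independent features. Consider uniform Boolean instances and neighborhoods of fixed spread $\sigma$, and let $\kappa=\cosh^2(\sigma/2)$. Suppose that a model has local surrogates, each an arbitrary function of its own $k$ features, with mean fidelity error $\gamma$. We prove that, for every fixed $\varepsilon>0$, a single set of $k^{\kappa+o(1)}$ features supports local surrogates with mean error at most $\gamma+\varepsilon$, and a global surrogate with error at most $\kappa(\gamma+\varepsilon)$. Both the exponent $\kappa$ and the factor $\kappa$ are optimal. The same set is a probabilistic explanation with mean precision error at most $\sqrt{2(\gamma+\varepsilon)}$, and such a set can be found in randomized polynomial time from black-box queries. More generally, for finite i.i.d. features perturbed independently, we express the optimal exponent through the Ahlswede–Gács constant of the perturbation. Finally, we prove an Efron–Stein inequality for decision trees over arbitrary product spaces. It gives a polynomial local-to-global bound for adaptive surrogates, under resampling or Gaussian noise of fixed rate.

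## 1 INTRODUCTION

A common way to explain the prediction of a model $f$ at an instance $\boldsymbol x$ is to fit a simple surrogate $g_{\boldsymbol x}$ to $f$ on a neighborhood distribution $\mathcal D_{\boldsymbol x}$ [Ribeiro et al., 2016]. The attraction of this approach is that each instance may use its own features. A model that depends on a great many features could thus have short and faithful explanations everywhere.

Koriche et al. [2025] connected this approach to formal explainability for regression models $f:\{\pm1\}^d\to[-1,1]$. They distinguish the *fidelity* of an explanation, which measures how well it fits $f$ near $\boldsymbol x$, from its *precision*, which measures how well it determines $f(\boldsymbol x)$. They propose to optimize the first in order to control the second. In the extended version of their work, the passage from fidelity to precision costs a factor $(1+e^{-\sigma})^k$, where $k$ is the sparsity and $\sigma$ is the spread parameter of the neighborhood [Koriche et al., 2026].

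To capture everything that a sparse local explainer could achieve, we let $\boldsymbol x$ be random and place no restriction on the form of the surrogates:

$$
\begin{array}{ll}
\text{minimize} & \mathbb E_{\boldsymbol x}\,\mathbb E_{\boldsymbol z\sim\mathcal D_{\boldsymbol x}}\big[(f(\boldsymbol z)-g_{\boldsymbol x}(\boldsymbol z))^2\big]\\
\text{subject to} & \text{each } g_{\boldsymbol x} \text{ depends on at most } k \text{ features}
\end{array}\tag{P1}
$$

Let $\gamma_k$ be the optimal value. Our question is: *how much is gained by letting the features depend on the instance?* If $\mathsf L(J)$ denotes the least error achievable when all surrogates must use the same feature set $J$, the problem is to

$$
\begin{array}{ll}
\text{minimize} & |J|\\
\text{subject to} & \mathsf L(J)\le\gamma_k+\varepsilon
\end{array}\tag{P2}
$$

The supports in (P1) may vary arbitrarily with $\boldsymbol x$, and we assume nothing about $f$ except boundedness. Nevertheless, for uniform Boolean instances, fixed $\sigma$, and fixed small $\varepsilon$, the worst-case value of (P2) over all dimensions is

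$$
k^{\cosh^2(\sigma/2)+o(1)}.
$$

For $\sigma=1$, the exponent is below $1.28$.

In Section 4, we prove the lower bound. In Section 5, we prove the upper bound, which is attained by keeping the features that the local surrogates use most often. Both bounds extend to finite i.i.d. features perturbed independently. The exponent is then $1/(1-s)$, where $s<1$ is the Ahlswede–Gács constant of the perturbation.

On the uniform cube, the set $J$ also has mean precision error at most $\sqrt{2(\gamma_k+\varepsilon)}$. Hence, on average over instances and with a larger support, fidelity controls precision with a factor that depends on neither $k$ nor $\sigma$. To compete only with linear surrogates, $O_{\sigma,\varepsilon}(k)$ features suffice. In Section 6, we find such sets in polynomial time, without solving (P1).

In Section 7, we turn to surrogates that choose their features adaptively and to arbitrary independent features, including continuous ones. We prove an Efron–Stein inequality for decision trees. It implies that if each feature is resampled with probability at least $1/r$, then local trees of depth $k$ and mean error $\gamma$ yield a global tree of depth $(rk/\varepsilon)^{O(r)}$ and error at most $r\gamma+\varepsilon$. An exponent linear in $r$ is necessary.

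## 2 RELATED WORK

The bound of Koriche et al. [2026] holds at every instance and preserves sparsity, but its factor is exponential in $k$. Ours holds on average and enlarges the support. Blanc et al. [2021] also obtain probabilistic explanations for random instances, starting from a global assumption on the classifier, namely small certificate complexity. Koriche and Bounia [2026] compute near-optimal global explanations in fixed-parameter time. Their benchmark is the best global feature set, whereas ours is the best choice of features for each instance separately.

Bassan et al. [2024] compare exact local and global explanations, and Li et al. [2021] relate local fidelity to generalization. Aggregating local explanations was already proposed by Ribeiro et al. [2016], and Bhattacharjee et al. [2025] justify discarding features whose SHAP values are small over the product of the marginals. We are not aware of an earlier study of (P2).

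Our techniques come from the analysis of Boolean functions. The use of hypercontractivity to discard weak variables is familiar from the junta theorem of Friedgut [1998]. The closest antecedent of Section 5 is the observation of Mossel et al. [2010] that small influences remain small under random restrictions. Eldan et al. [2022] show that low-influence functions remain nonconstant under restrictions, and derive decision tree lower bounds for monotone ones. Dinur et al. [2017] assemble local juntas into global approximations of low-degree functions, and Bhattacharya [2024] proves that random restrictions of bounded low-degree polynomials are close to juntas.

Section 7 goes from simple restrictions to a simple function, with no assumption on degree or influences, in spaces where hypercontractivity can fail. It builds on the revealment inequality of Schramm and Steif [2010] and on the heavy-query technique of Impagliazzo and Rudich [1989].

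**Notation.** Norms are $L_2$ norms unless indicated. We use standard facts about product spaces [O'Donnell, 2014, Chapter 8]. Every square-integrable $h$ has an orthogonal Hoeffding decomposition $h=\sum_T h_T$, and we write $h^{=\ell}=\sum_{|T|=\ell}h_T$. On the uniform cube, $h_T(\boldsymbol z)=\hat h(T)\prod_{j\in T}z_j$. With $\mathbb E_j$ denoting the average over coordinate $j$, the influences are

$$
\mathrm{Inf}_j(h)=\|h-\mathbb E_jh\|^2=\sum_{T\ni j}\|h_T\|^2,\qquad \mathrm{Inf}(h)=\sum_j\mathrm{Inf}_j(h).
$$

The noise operator $\mathrm N_\lambda$ averages $h$ over inputs in which each coordinate is kept with probability $\lambda$ and resampled otherwise. It multiplies $h_T$ by $\lambda^{|T|}$, with $0^0=1$. A *decision tree* of depth $k$ reads at most $k$ coordinates in sequence. Each choice of coordinate, and the output, may be any measurable function of the values already read.

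## 3 PROBLEM FORMULATION

Until Section 7, the pairs $(x_j,z_j)$, $j\in[d]$, are i.i.d. with a law $\nu$ on a finite set $\mathcal X\times\mathcal Z$. We assume that $|\mathcal Z|\ge2$ and that the marginals $\nu_{\mathcal X},\nu_{\mathcal Z}$ have full support. The neighborhood $\mathcal D_{\boldsymbol x}$ is the law of $\boldsymbol z$ given $\boldsymbol x$, and a model is any function $f:\mathcal Z^d\to[-1,1]$.

Two constants of $\nu$ will matter. They are the squared maximal correlation and the Ahlswede–Gács constant:

$$
\rho^2=\max_{\mathrm{Var}\,\phi(z_1)=1}\mathrm{Var}\big(\mathbb E[\phi(z_1)\mid x_1]\big),\qquad
s=\sup_{\pi\ne\nu_{\mathcal Z}}\frac{\mathrm{KL}(\pi_{\mathcal X}\,\|\,\nu_{\mathcal X})}{\mathrm{KL}(\pi\,\|\,\nu_{\mathcal Z})}.
$$

Here, $\pi$ is a distribution on $\mathcal Z$ and $\pi_{\mathcal X}=\sum_z\pi(z)\,\nu(\cdot\mid z)$. One always has $\rho^2\le s$. We assume $s<1$, which holds whenever $\nu$ has full support, and set

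$$
\kappa=\frac1{1-\rho^2},\qquad \alpha=\frac1{1-s}.
$$

The main example is the *Boolean setting*. There, $\boldsymbol x$ follows the uniform distribution $\mathcal U$ on $\{\pm1\}^d$, and $\mathcal D_{\boldsymbol x}(\boldsymbol z)\propto e^{-\sigma\|\boldsymbol x-\boldsymbol z\|_1/2}$, as in Koriche et al. [2026]. In this case, $\rho=\tanh(\sigma/2)$ and $s=\rho^2$, so that $\alpha=\kappa=\cosh^2(\sigma/2)$.

A *$k$-sparse explainer* $g$ assigns to each $\boldsymbol x$ a set $S(\boldsymbol x)$ of at most $k$ features and a function $g_{\boldsymbol x}$ of $\boldsymbol z_{S(\boldsymbol x)}$. Its *mean fidelity error* $\mathsf F(g)$ is the objective of (P1). The local and global errors of a fixed set $J$ are

$$
\mathsf L(J)=\mathbb E\,\mathrm{Var}(f(\boldsymbol z)\mid\boldsymbol x,\boldsymbol z_J),\qquad
\mathsf G(J)=\mathbb E\,\mathrm{Var}(f(\boldsymbol z)\mid\boldsymbol z_J).
$$

Thus, $\mathsf G(J)$ is the error of the best single surrogate on $J$. When $J$ is clear from the context, we write $n_T=|T\setminus J|$.

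**Lemma 1.** For $h:\mathcal Z^d\to\mathbb R$, let $h_T$ be its Hoeffding components under the marginal law of $\boldsymbol z$, and let $W_U(\boldsymbol x)$ be the squared norms of its Hoeffding components under $\mathcal D_{\boldsymbol x}$. Then

$$
\mathbb E\sum_{U\neq\emptyset}\frac{W_U(\boldsymbol x)}{|U|}\le2\kappa\sum_{T\ne\emptyset}\frac{\|h_T\|^2}{|T|}.\tag{1}
$$

Moreover, $\mathsf G(J)\le\kappa\,\mathsf L(J)$ for every model and every $J$.

*Proof.* We may assume that $\mathbb Eh=0$. Given $(\boldsymbol x,\boldsymbol z)$, form $\boldsymbol z'$ by keeping each $z_j$ with probability $t$, and otherwise resampling it given $x_j$. The transition operator from $z_j$ to $z'_j$ is $tI+(1-t)M$, where $M\phi=\mathbb E[\,\mathbb E[\phi(z_j)\mid x_j]\mid z_j]$. The operator $M$ is positive semidefinite, fixes constants, and has norm $\rho^2$ on centered functions. Taking tensor products gives

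$$
\mathbb E\sum_Ut^{|U|}W_U(\boldsymbol x)=\mathbb E[h(\boldsymbol z)h(\boldsymbol z')]\le\sum_{T\ne\emptyset}\Big(1-\frac{1-t}{\kappa}\Big)^{|T|}\|h_T\|^2.\tag{2}
$$

Integrate over $t\in[0,1]$. On the left, $\int t^{|U|}dt\ge1/(2|U|)$ for $U\neq\emptyset$. On the right, each coefficient integrates to at most $\kappa/|T|$. This proves (1).

At $t=0$, inequality (2) gives $\mathrm{Var}(\mathbb E[h\mid\boldsymbol x])\le\rho^2\,\mathrm{Var}(h)$, that is, $\mathrm{Var}(h)\le\kappa\,\mathbb E\,\mathrm{Var}(h\mid\boldsymbol x)$. Apply this to $f(\boldsymbol z_J,\cdot)$ and average over $\boldsymbol z_J$. □

The *precision error* of $J$ at $\boldsymbol x$ under a distribution $\mathcal D$ is

$$
\mathsf P_{\boldsymbol x,\mathcal D}(J)=\mathbb E_{\boldsymbol z\sim\mathcal D}\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\ \big|\ \boldsymbol z_J=\boldsymbol x_J\big].
$$

In the Boolean setting, this is also the precision error of a linear explanation in the sense of Koriche et al. [2025]. Indeed, if $J\ne\emptyset$ and $f(\boldsymbol x)\ne0$, then $\boldsymbol w=f(\boldsymbol x)\,(\boldsymbol x\odot\boldsymbol 1_J)/|J|$ satisfies $\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)$, and $\boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x$ holds exactly when $\boldsymbol z_J=\boldsymbol x_J$. An intercept handles the remaining cases.

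**Lemma 2.** In the Boolean setting, every $J$ satisfies

$$
\mathbb E_{\boldsymbol x}\big[\mathsf P_{\boldsymbol x,\mathcal D_{\boldsymbol x}}(J)^2\big]\le2\,\mathsf L(J),\qquad
\mathbb E_{\boldsymbol x}\big[\mathsf P_{\boldsymbol x,\mathcal U}(J)^2\big]\le2\kappa\,\mathsf L(J).
$$

*Proof.* Since $\mathbb E[z_j\mid x_j]=\rho x_j$, Parseval's identity gives

$$
\mathsf L(J)=\sum_T(1-\rho^{2n_T})\hat f(T)^2.\tag{3}
$$

Draw $\boldsymbol x$ uniformly, and draw $\boldsymbol z$ from $\mathcal D_{\boldsymbol x}$ conditioned on $\boldsymbol z_J=\boldsymbol x_J$. Then

$$
\mathbb E(f(\boldsymbol z)-f(\boldsymbol x))^2=2\sum_T(1-\rho^{n_T})\hat f(T)^2\le2\,\mathsf L(J).
$$

With $\mathcal U$ in place of $\mathcal D_{\boldsymbol x}$, the left side equals $2\,\mathsf G(J)$. Jensen's inequality and Lemma 1 complete the proof. □

The average over $\boldsymbol x$ cannot be removed. Take $\sigma=0$, and let $f$ equal $1$ at $\boldsymbol x$ and $0$ elsewhere. For $|S|=k$, the linear explanation $(\boldsymbol x\odot\boldsymbol 1_S)/k$ has fidelity error at most $1/k$. Yet every explanation of $f(\boldsymbol x)$ with $K$ features has precision error at least $1-2^{K-d}$. In particular, the pointwise bound in Lemma 1 of Koriche et al. [2025] needs an additional factor, as in their extended version.

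## 4 LOWER BOUNDS

We first show how much locality can gain. The construction is a variant of the tribes function of Ben-Or and Linial [1985], in which the instance reveals a short list of tribes worth inspecting.

**Theorem 1.** Fix a law $\nu$ as in Section 3.

(i) For every $\eta\in(0,\alpha)$, there are $\pm1$-valued models and sparsity levels $k\to\infty$ such that $\gamma_k\to0$, while every decision tree of depth at most $k^{\alpha-\eta}$ has mean squared error at least $0.9$. In particular, $\mathsf L(J)\ge0.9/\kappa$ whenever $|J|\le k^{\alpha-\eta}$.

(ii) For every $\kappa'\in(0,\kappa)$, there is $\varepsilon>0$ such that, for every $K$, some model satisfies $\mathsf G(J)>\kappa'\gamma_0+\varepsilon$ for all $|J|\le K$.

*Proof.* (i) Choose a distribution $\pi\neq\nu_{\mathcal Z}$ with rational entries such that $a=\mathrm{KL}(\pi\|\nu_{\mathcal Z})$ and $b=\mathrm{KL}(\pi_{\mathcal X}\|\nu_{\mathcal X})$ satisfy $a/(a-b)>\alpha-\eta$. Let $\ell\to\infty$ along multiples of the common denominator of $\pi$.

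Call a group of $\ell$ features *active* if the empirical distribution of its $\boldsymbol z$-values is $\pi$. Call it *suspect* if the empirical distribution of its $\boldsymbol x$-values is within $\ell^{-1/3}$ of $\pi_{\mathcal X}$ in every entry. By the method of types, a group is active with probability $q=e^{-a\ell+o(\ell)}$, and suspect with probability at most $e^{-b\ell+o(\ell)}$. By Chebyshev's inequality, an active group is suspect with conditional probability $1-o(1)$.

Take $n=\lfloor1/q\rfloor$ disjoint groups. Let $f=1$ if some group is active, and $f=-1$ otherwise. The probability that some active group is not suspect is at most $nq\cdot o(1)=o(1)$. The expected number $M$ of suspect groups is at most $e^{(a-b)\ell+o(\ell)}$.

Set $k=\lceil\ell^2(M+1)\rceil$. By Markov's inequality, the suspect groups contain at most $k$ features with probability at least $1-1/\ell$. In that case, let $g_{\boldsymbol x}$ test whether one of them is active. Otherwise, let $g_{\boldsymbol x}=0$. This shows that $\gamma_k=o(1)$.

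On the other hand, $k^{\alpha-\eta}=o(n)$. A tree of depth $o(n)$ finds an active group with probability $o(1)$, even if each query reveals an entire group. When it finds none, the conditional probability that $f=-1$ is $e^{-1}+o(1)$. Its error is therefore at least $4e^{-1}(1-e^{-1})-o(1)>0.9$. The claim about $\mathsf L(J)$ follows from Lemma 1.

(ii) Let $\phi$ be a centered function attaining $\rho^2$. Set $Y=d^{-1/2}\sum_j\phi(z_j)$ and $f=\sin(cY)$. The constant surrogates $g_{\boldsymbol x}=\sin(c\,\mathbb E[Y\mid\boldsymbol x])$ give $\gamma_0\le c^2/\kappa$. By the central limit theorem, $\mathsf G(J)\to(1-e^{-2c^2})/2$ as $d\to\infty$, uniformly over $|J|\le K$. This limit is $c^2-O(c^4)$, so it suffices to fix a small $c$. □

## 5 DEALING WITH SPARSE SURROGATES

We now prove that the examples of Theorem 1 are extremal.

**Theorem 2.** Fix a law $\nu$ as in Section 3, and $\eta>0$. There is a constant $C=C(\nu,\eta)$ with the following property. Let $f$ be any model, in any dimension, and let $g$ be any $k$-sparse explainer with $k\ge1$. For $\varepsilon\in(0,1)$, set

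$$
K=C\varepsilon^{-C}k^{\alpha+\eta},\qquad J=\{j:\mathbb P[j\in S(\boldsymbol x)]\ge k/K\}.
$$

Then $|J|\le K$, and

$$
\mathsf L(J)\le\mathsf F(g)+\varepsilon,\qquad\mathsf G(J)\le\kappa\,(\mathsf F(g)+\varepsilon).
$$

The proof shows that a feature which is rarely selected remains rarely selected when $\boldsymbol z$ is given. A direct influence bound would then lose a factor equal to the order of the interactions in $f$. This order can be as large as $k$, which would spoil the exponent. We cancel the loss at each dyadic scale by means of (1).

*Proof.* The selection probabilities sum to at most $k$, so $|J|\le K$. Fix $s'\in(s,1)$ such that $1/(1-s')=\alpha+\eta/2$, and let $p$ be given by Theorem 5 in Appendix A. Set

$$
m=\Big\lceil\log_2\frac{8\kappa k}{\varepsilon}\Big\rceil,\qquad
\theta=\frac{\varepsilon^2}{544\,\kappa\,(m+1)^4},\qquad
\delta=\Big(\frac{\theta^{p+1}}{k}\Big)^{s'/(1-s')}.
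$$

Then $k/\delta=k^{\alpha+\eta/2}\theta^{-O(1)}$, which is at most $K$ for a suitable $C$. Hence, every $j\notin J$ is selected with probability less than $\delta$.

Let $q_j(\boldsymbol z)=\mathbb P[j\in S(\boldsymbol x)\mid\boldsymbol z]$. Theorem 5 gives $\mathbb E[q_j^p]\le\mathbb P[j\in S(\boldsymbol x)]^{1/s'}$. By Markov's inequality,

$$
\sum_{j\notin J}\mathbb P[q_j>\theta]\le\theta^{-p}\,k\,\delta^{1/s'-1}=\theta.\tag{4}
$$

Define a linear operator on functions $h$ of $\boldsymbol z$ by

$$
\Pi h=\mathbb E[h\mid\boldsymbol x,\boldsymbol z_{J\cup S(\boldsymbol x)}]-\mathbb E[h\mid\boldsymbol x,\boldsymbol z_J].
$$

By orthogonality,

$$
\mathsf L(J)-\|\Pi f\|^2=\mathbb E\,\mathrm{Var}(f\mid\boldsymbol x,\boldsymbol z_{J\cup S(\boldsymbol x)})\le\mathsf F(g).
$$

In view of Lemma 1, it remains to prove that $\|\Pi f\|^2\le\varepsilon$.

Consider any $h$ with $|h|\le2$. Given $(\boldsymbol x,\boldsymbol z_J)$, the other coordinates of $\boldsymbol z$ are independent. For $U\subseteq[d]\setminus J$, let $W_U$ be the squared norm of the Hoeffding component of $h$ under this conditional law. Define

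$$
\mathsf a(h)=\mathbb E\sum_{U\ne\emptyset}\frac{W_U}{|U|},\qquad
\mathsf b(h)=\mathbb E\sum_U|U\cap S(\boldsymbol x)|\,W_U.
$$

Since $\|\Pi h\|^2=\mathbb E\sum_{\emptyset\ne U\subseteq S(\boldsymbol x)\setminus J}W_U$, the Cauchy–Schwarz inequality and the bound $|S(\boldsymbol x)|\le k$ give

$$
\|\Pi h\|^2\le\sqrt{\mathsf a(h)\,\mathsf b(h)}\qquad\text{and}\qquad\|\Pi h\|^2\le k\,\mathsf a(h).\tag{5}
$$

Applying (1) for each value of $\boldsymbol z_J$ and averaging yields

$$
\mathsf a(h)\le2\kappa\sum_{T:\,n_T\ge1}\frac{\|h_T\|^2}{n_T}.\tag{6}
$$

To bound $\mathsf b(h)$, let $\mathbb E_j$ average $z_j$ under its marginal law. The function $\mathbb E_jh$ does not depend on $z_j$, so

$$
\sum_{U\ni j}W_U=\mathbb E\big[\mathrm{Var}(h\mid\boldsymbol x,\boldsymbol z_{[d]\setminus\{j\}})\ \big|\ \boldsymbol x,\boldsymbol z_J\big]\le\mathbb E\big[(h-\mathbb E_jh)^2\ \big|\ \boldsymbol x,\boldsymbol z_J\big].
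$$

Now, $(h-\mathbb E_jh)^2$ is a function of $\boldsymbol z$ bounded by $16$, and $q_j\le\theta+\mathbb 1[q_j>\theta]$. By (4),

$$
\mathsf b(h)\le\sum_{j\notin J}\mathbb E\big[q_j\,(h-\mathbb E_jh)^2\big]\le\theta\Big(16+\sum_Tn_T\|h_T\|^2\Big).\tag{7}
$$

For $t>0$, let $f^{(t)}=\sum_Te^{-tn_T}f_T$. This function is obtained by applying noise outside $J$, so $|f^{(t)}|\le1$. Write $f=h_0+\dots+h_m+h_*$, where

$$
h_0=f^{(1)},\qquad h_i=f^{(2^{-i})}-f^{(2^{1-i})}\ \ (1\le i\le m),\qquad h_*=f-f^{(2^{-m})}.
$$

Fix $i\in\{0,\dots,m\}$, and put $t=2^{-i}$. For $n=n_T\ge1$, the coefficient $c$ of $f_T$ in $h_i$ is $e^{-n}$ if $i=0$, and $e^{-tn}(1-e^{-tn})$ otherwise. In both cases, $c^2/n\le t$ and $nc^2\le1/t$. Since $\|f\|\le1$, inequalities (6) and (7) give

$$
\mathsf a(h_i)\le2\kappa t,\qquad\mathsf b(h_i)\le17\theta/t.
$$

The scale $t$ cancels in (5), leaving

$$
\|\Pi h_i\|\le(34\kappa\theta)^{1/4}=\frac{\sqrt\varepsilon}{2(m+1)}.
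$$

For $h_*$, the coefficient is $c=1-e^{-2^{-m}n}$, so $c^2/n\le2^{-m}$. By (5) and (6), $\|\Pi h_*\|^2\le2\kappa k2^{-m}\le\varepsilon/4$. The triangle inequality gives $\|\Pi f\|\le\sqrt\varepsilon$. □

For linear surrogates, the number of features can be made proportional to $k$.

**Proposition 1.** In the Boolean setting, let $g$ be a $k$-sparse explainer whose surrogates are affine functions. Then the conclusions of Theorem 2 hold with $K=C(\sigma,\varepsilon)\,k$.

*Proof.* Choose an integer $D\ge1$ such that $n\rho^{2n-2}\le\varepsilon/4$ for all $n>D$. Put $\delta=\varepsilon^2/(16\cdot9^D)$ and $K=k/\delta$.

Under $\mathcal D_{\boldsymbol x}$, the functions $(z_j-\rho x_j)/\sqrt{1-\rho^2}$, for $j\notin J$, are orthonormal and orthogonal to all functions of $\boldsymbol z_J$. Their inner products with $f$ are

$$
c_j(\boldsymbol x)=\sqrt{1-\rho^2}\sum_{T\ni j}\rho^{|T|-1}\hat f(T)\prod_{i\in T\setminus\{j\}}x_i.
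$$

Since $g_{\boldsymbol x}$ is affine, it follows that

$$
\mathsf L(J)-\mathsf F(g)\le\sum_{j\notin J}\mathbb E\big[\mathbb 1[j\in S(\boldsymbol x)]\,c_j^2\big].
$$

Split $c_j=c_j'+c_j''$ according to whether $|T|\le D$ or $|T|>D$. Then $\sum_j\|c_j''\|^2\le\varepsilon/4$. Also, $\sum_j\|c_j'\|^2\le1$, because $n(1-\rho^2)\rho^{2n-2}\le1$. By the Cauchy–Schwarz inequality and Bonami's lemma (Appendix A), each $j\notin J$ satisfies

$$
\mathbb E\big[\mathbb 1[j\in S(\boldsymbol x)]\,c_j'^2\big]\le\sqrt\delta\,\|c_j'\|_4^2\le\sqrt\delta\,3^D\|c_j'\|^2.
$$

Thus, $\mathsf L(J)-\mathsf F(g)\le2\sqrt\delta\,3^D+\varepsilon/2=\varepsilon$. □

Combining these results with Lemma 2 gives the passage from fidelity to precision.

**Corollary 1.** In the Boolean setting, fix $\sigma$ and $\varepsilon$. If some $k$-sparse explainer has mean fidelity error $\gamma$, then a single set $J$ of at most $k^{\cosh^2(\sigma/2)+o(1)}$ features satisfies

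$$
\mathbb E_{\boldsymbol x}\,\mathsf P_{\boldsymbol x,\mathcal D_{\boldsymbol x}}(J)\le\sqrt{2(\gamma+\varepsilon)},\qquad
\mathbb E_{\boldsymbol x}\,\mathsf P_{\boldsymbol x,\mathcal U}(J)\le\cosh(\sigma/2)\sqrt{2(\gamma+\varepsilon)}.
$$

If the surrogates are affine, then $O_{\sigma,\varepsilon}(k)$ features suffice.

## 6 DEALING WITH BLACK BOXES

Theorem 2 extracts $J$ from an explainer. In the Boolean setting, we can compete with the best explainer without computing it. We use a greedy procedure inspired by the normalized influences of Iyer et al. [2021].

Let $\boldsymbol z$ be uniform, and obtain $\boldsymbol z^{(i)}$ by resampling each coordinate outside $J$ with probability $2^{-i}$. The potential

$$
\Phi(J)=\frac12\sum_{i=0}^m\mathbb E\big(f(\boldsymbol z)-f(\boldsymbol z^{(i)})\big)^2
$$

can be estimated by querying $f$.

> **Algorithm 1: Shared Feature Selection**
>
> **Input:** black box $f$, spread $\sigma$, size parameter $K\ge1$, accuracy $\varepsilon\in(0,1)$
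>
> 1. Set $m=\lceil\log_2(K+\kappa\ln(1/\varepsilon))\rceil$, $\tau=\varepsilon/(18K)$, and $J=\emptyset$.
> 2. For each $j\notin J$, estimate $\Phi(J)-\Phi(J\cup\{j\})$ to within $\tau$.
> 3. If some estimate is at least $2\tau$, add that feature to $J$ and go to Step 2. Otherwise, return $J$.

**Theorem 3.** In the Boolean setting, Algorithm 1 can be run in time polynomial in $d$, $K$, $1/\varepsilon$, $\log\kappa$, and $\log(1/\delta)$ so that, with probability at least $1-\delta$,

$$
|J|\le\frac{18K(m+1)}{\varepsilon}\qquad\text{and}\qquad\mathsf L(J)\le\min_{|J_0|\le K}\mathsf L(J_0)+2\varepsilon.
$$

*Proof.* The algorithm makes at most $d^2$ estimates. By Hoeffding's inequality, polynomially many fresh samples make all of them accurate with probability at least $1-\delta$. Each addition then decreases $\Phi$ by at least $\tau$. Since $0\le\Phi\le m+1$, the size bound follows.

We have $\Phi(J)=\sum_T\varphi(n_T)\hat f(T)^2$, where $\varphi(n)=\sum_{i=0}^m(1-(1-2^{-i})^n)$ is nondecreasing. For $1\le n\le2^m$, the index $i$ with $n\le2^i<2n$ gives

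$$
\varphi(n)-\varphi(n-1)\ge2^{-i}(1-2^{-i})^{n-1}\ge\frac1{6n}.
$$

At termination, all true decrements are below $3\tau$. Therefore, every $j\notin J$ satisfies

$$
\sum_{T\ni j,\ n_T\le2^m}\frac{\hat f(T)^2}{n_T}\le18\tau.\tag{8}
$$

Let $|J_0|\le K$, and put $a_T=|(T\cap J_0)\setminus J|$. By (3),

$$
\mathsf L(J)-\mathsf L(J\cup J_0)=\sum_{T:\,n_T\ge1}\big(\rho^{2(n_T-a_T)}-\rho^{2n_T}\big)\hat f(T)^2.
$$

Each coefficient is at most $a_T/n_T$, by convexity in $a_T$. By (8), the terms with $n_T\le2^m$ thus contribute at most $18K\tau=\varepsilon$. For the other terms, the coefficient is at most $e^{-(n_T-K)/\kappa}\le\varepsilon$. Finally, $\mathsf L(J\cup J_0)\le\mathsf L(J_0)$. □

Taking $K$ from Theorem 2 or Proposition 1 and rescaling $\varepsilon$, we obtain the error guarantees of Section 5 in polynomial time for fixed $\sigma$. For fixed $\varepsilon$, the size grows by a factor $O(\log k)$, which leaves the exponent unchanged.

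## 7 DEALING WITH ADAPTIVE SURROGATES

We now allow surrogates to be decision trees, and features to have arbitrary independent distributions. Hypercontractivity no longer gives a uniform bound, since the constant $s$ can approach $1$ when features take rare values.

Our starting point is the inequality of Efron and Stein [1981]. It says that if $f$ is close to a constant on each block of coordinates, once the other blocks are fixed, then $f$ is close to a constant, and the squared errors add up. We prove the same statement with decision trees in place of constants. All families of trees below are assumed to be jointly measurable.

The first lemma is the inequality of Schramm and Steif [2010]. We include its proof for general product spaces.

**Lemma 3.** Suppose that a randomized decision tree with outputs in $[-1,1]$ reads coordinate $i$ with probability $\delta_i$. Let $h$ be its expected output, as a function of the input. For every square-integrable $g$ and every $\ell\ge1$,

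$$
\langle h,g^{=\ell}\rangle^2\le\sum_i\delta_i\,\mathrm{Inf}_i(g^{=\ell}).
$$

Consequently, if all $\delta_i\le\delta$, then $\mathrm{Var}(h)\le\delta M^2+\mathrm{Inf}(h)/M$ for every $M\ge1$.

*Proof.* Assume that $g=g^{=\ell}$. Let $\mathcal F$ be the transcript, including the random coins, and let $Q$ be the set of coordinates read. Given $\mathcal F$, the other coordinates retain their product law, and the degree-$\ell$ part of the restriction of $g$ is $\sum_{T\cap Q=\emptyset}g_T$. Hence,

$$
\|\mathbb E[g\mid\mathcal F]\|^2=\|g\|^2-\mathbb E\,\mathrm{Var}(g\mid\mathcal F)\le\sum_T\mathbb P[T\cap Q\ne\emptyset]\,\|g_T\|^2\le\sum_i\delta_i\,\mathrm{Inf}_i(g).
$$

The output is $\mathcal F$-measurable and bounded by $1$, so the first claim follows from the Cauchy–Schwarz inequality. Taking $g=h$ gives $\|h^{=\ell}\|^2\le\ell\delta$. Sum this over $\ell\le M$, and bound the remaining weight by $\mathrm{Inf}(h)/M$. □

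In the next two lemmas, the independent coordinates are split into two groups $\boldsymbol u$ and $\boldsymbol v$, and $A,B$ are functions of $(\boldsymbol u,\boldsymbol v)$ with values in $[-1,1]$. For each $\boldsymbol v$, the function $A(\cdot,\boldsymbol v)$ is a tree of depth at most $k$, where $k\ge1$. For each $\boldsymbol u$, the function $B(\boldsymbol u,\cdot)$ is a tree of any depth. For $\beta,\delta\in(0,1)$, we write $V=3\delta^{1/3}/\beta$.

Each of these two trees may depend on everything that the other one reads. Even so, after a slight smoothing, they are nearly uncorrelated when no coordinate is read often.

**Lemma 4.** Suppose that each coordinate is read by the corresponding tree with probability at most $\delta$, over a random $(\boldsymbol u,\boldsymbol v)$. Let $\tilde B$ be obtained by applying $\mathrm N_{1-\beta}$ to the $\boldsymbol v$-coordinates of $B$. Then

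$$
\mathrm{Cov}(A,\tilde B)\le4k^2V^{1/4}.
$$

*Proof.* We may assume that $V\le1$. Let $(\boldsymbol u,\boldsymbol u')$ be any coupling of two copies of $\boldsymbol u$, independent of $\boldsymbol v$, and define

$$
\psi(\boldsymbol v)=\mathbb E_{\boldsymbol u,\boldsymbol u'}\big[\tilde B(\boldsymbol u,\boldsymbol v)\,\tilde B(\boldsymbol u',\boldsymbol v)\big].
$$

This is the expected output of a randomized tree that draws $(\boldsymbol u,\boldsymbol u')$, runs $B(\boldsymbol u,\cdot)$ and $B(\boldsymbol u',\cdot)$ on two independent noisy copies of $\boldsymbol v$, and multiplies the results. The tree reads each coordinate of $\boldsymbol v$ with probability at most $2\delta$.

For each $\boldsymbol u$, we have $\mathrm{Inf}(\tilde B(\boldsymbol u,\cdot))\le\max_nn(1-\beta)^{2n}\le1/(4\beta)$. The functional $\sqrt{\mathrm{Inf}}$ is a seminorm, and it is subadditive on products of functions bounded by $1$. Thus, $\mathrm{Inf}(\psi)\le1/\beta$. Lemma 3 with $M=\delta^{-1/3}$ gives

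$$
\mathrm{Var}(\psi)\le V.\tag{9}
$$

The same argument with one factor gives $\mathrm{Var}_{\boldsymbol v}(\mathbb E_{\boldsymbol u}\tilde B)\le V$.

Next, let $W_U(\boldsymbol v)$ be the squared norms of the Hoeffding components of $\tilde B(\cdot,\boldsymbol v)$. Put $\lambda=1-1/(2k)$ and

$$
c_i(\boldsymbol v)=\sum_{U\ni i}\lambda^{|U|-1}W_U(\boldsymbol v).
$$

Note that $\sum_ic_i(\boldsymbol v)\le\max_nn\lambda^{n-1}\le2k$. For a sign vector $\boldsymbol\xi$, consider the coupling that independently keeps each $u_i$ with probability $\lambda+\xi_i/(2k)$ and resamples it otherwise. It yields

$$
\psi_{\boldsymbol\xi}(\boldsymbol v)=\sum_UW_U(\boldsymbol v)\prod_{i\in U}\Big(\lambda+\frac{\xi_i}{2k}\Big).
$$

For uniform $\boldsymbol\xi$, we have $\mathbb E_{\boldsymbol\xi}[\xi_i\psi_{\boldsymbol\xi}]=c_i/(2k)$. Apply Bessel's inequality in $\boldsymbol\xi$ to $\psi_{\boldsymbol\xi}-\mathbb E_{\boldsymbol v}\psi_{\boldsymbol\xi}$, and average over $\boldsymbol v$. By (9),

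$$
\sum_i\mathrm{Var}(c_i)\le4k^2V.\tag{10}
$$

Let $\delta_i(\boldsymbol v)$ be the probability that $A(\cdot,\boldsymbol v)$ reads $u_i$. A tree of depth $k$ is a sum of functions of at most $k$ coordinates, so it has no Hoeffding component above degree $k$. Moreover, $\lambda^{|U|-1}\ge1/2$ for $1\le|U|\le k$. Summing Lemma 3 over $\ell\le k$ with the Cauchy–Schwarz inequality gives

$$
\mathrm{Cov}_{\boldsymbol u}(A,\tilde B)^2\le2k\sum_i\delta_i(\boldsymbol v)\,c_i(\boldsymbol v).
$$

We know that $\mathbb E\,\delta_i(\boldsymbol v)\le\delta$ and $\sum_i\delta_i(\boldsymbol v)^2\le k$. Splitting $c_i$ into its mean and its deviation from the mean, and using (10), we obtain

$$
\mathbb E\sum_i\delta_i(\boldsymbol v)\,c_i(\boldsymbol v)\le2k\delta+2k^{3/2}\sqrt V\le4k^{3/2}\sqrt V.
$$

Hence, $\mathbb E\,|\mathrm{Cov}_{\boldsymbol u}(A,\tilde B)|\le3k^2V^{1/4}$. Also, $\mathrm{Cov}_{\boldsymbol v}(\mathbb E_{\boldsymbol u}A,\mathbb E_{\boldsymbol u}\tilde B)\le\sqrt V$. The law of total covariance completes the proof. □

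The bound of Lemma 4 does not depend on the depth of $B$. This lets us merge $A$ and $B$ at a cost that is only linear in that depth.

**Lemma 5.** Let $f(\boldsymbol u,\boldsymbol v)\in[-1,1]$, and suppose that $B$ reads $L$ coordinates on average. For all $\beta,\delta\in(0,1)$, there is a tree $H$ on $(\boldsymbol u,\boldsymbol v)$, with outputs in $[-1,1]$ and expected depth at most $(k+L)/\delta$, such that

$$
\|f-H\|^2\le\|f-A\|^2+\|f-B\|^2+4\sqrt{\beta\,\mathrm{Inf}(f)}+8k^2V^{1/4}.
$$

*Proof.* Let $Q$ be the set of coordinates read by the two trees on input $(\boldsymbol u,\boldsymbol v)$. The tree $H$ repeatedly reads the first unread coordinate whose probability of belonging to $Q$, given the answers so far, exceeds $\delta$. When there is none, it outputs the conditional mean of $f$. Each step finds a new element of $Q$ with conditional probability above $\delta$. Hence, the expected depth is at most $\mathbb E|Q|/\delta\le(k+L)/\delta$.

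At a leaf, the restrictions of $A$ and $B$ to the unread coordinates satisfy the hypotheses of Lemma 4. Work under the conditional law at this leaf, and let $\mathrm N$ apply noise of rate $\beta$ to the unread $\boldsymbol v$-coordinates, so that $\tilde B=\mathrm NB$. The identity

$$
\mathrm{Var}(f)+\mathrm{Var}(f-A-\tilde B)=\mathrm{Var}(f-A)+\mathrm{Var}(f-\tilde B)+2\,\mathrm{Cov}(A,\tilde B)
$$

implies that

$$
\mathrm{Var}(f)\le\|f-A\|^2+\|f-\tilde B\|^2+8k^2V^{1/4}.
$$

Writing $f_{\mathrm{leaf}}$ for the restriction of $f$, we also have

$$
\|f-\tilde B\|\le\|\mathrm N(f-B)\|+\|f-\mathrm Nf\|\le\|f-B\|+\sqrt{\beta\,\mathrm{Inf}(f_{\mathrm{leaf}})}.
$$

Both $\|f-\tilde B\|$ and $\|f-B\|$ are at most $2$, so $\|f-\tilde B\|^2\le\|f-B\|^2+4\sqrt{\beta\,\mathrm{Inf}(f_{\mathrm{leaf}})}$.

For an unread coordinate $i$, the influence $\mathrm{Inf}_i(f_{\mathrm{leaf}})$ is the conditional mean of $(f-\mathbb E_if)^2$. Therefore, $\mathbb E\,\mathrm{Inf}(f_{\mathrm{leaf}})\le\mathrm{Inf}(f)$. Averaging over the leaves with Jensen's inequality gives the result. □

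We can now state the main result of this section.

**Theorem 4.** Consider finitely many independent coordinates with arbitrary distributions, partitioned into blocks $I_1,\dots,I_r$. Let $f,A_1,\dots,A_r$ take values in $[-1,1]$, and let $k\ge1$. Suppose that, for every value of the coordinates outside $I_t$, the function $A_t$ is a decision tree of depth at most $k$ on $I_t$. Then, for every $\varepsilon\in(0,1/2]$, there is a decision tree $H$ of depth $(rk/\varepsilon)^{O(r)}$ such that

$$
\|f-H\|^2\le\sum_{t=1}^r\|f-A_t\|^2+\varepsilon.
$$

The constant in the exponent is absolute.

*Proof.* We smooth the functions, merge the blocks one at a time, and then remove the smoothing. Let $\tau=\varepsilon/(2rk)$ and $\mathrm N=\mathrm N_{1-\tau}$, so that $\mathrm{Inf}(\mathrm Nf)\le1/\tau$.

The function $\mathrm NA_t$ is a mixture of functions of the same kind as $A_t$, obtained by fixing the resampled coordinates and their values. Replacing this mixture by the mean of $R$ independent draws increases the expected squared distance to any fixed function by at most $1/R$. With $R=\lceil r/\varepsilon\rceil$, we obtain functions $A_t'$ of the same kind, of depth $k'=Rk$, such that

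$$
\|\mathrm Nf-A_t'\|^2\le\|\mathrm N(f-A_t)\|^2+\varepsilon/r.
$$

Choose

$$
\beta=\frac{\tau\varepsilon^2}{16r^2},\qquad V=\Big(\frac{\varepsilon}{8rk'^2}\Big)^4,\qquad\delta=\Big(\frac{\beta V}3\Big)^3.
$$

We construct functions $H_t$ that are trees on $I_1\cup\dots\cup I_t$ for every value of the later blocks. Start with $H_1=A_1'$. For $t\ge2$ and each value of $I_{t+1},\dots,I_r$, apply Lemma 5 to $\mathrm Nf$, with $\boldsymbol u$ the block $I_t$, $\boldsymbol v$ the earlier blocks, $A=A_t'$, and $B=H_{t-1}$.

Let $L_t$ be the expected depth of $H_t$. Averaging over the later blocks with Jensen's inequality gives

$$
L_t\le\frac{k'+L_{t-1}}\delta,\qquad
\|\mathrm Nf-H_t\|^2\le\|\mathrm Nf-H_{t-1}\|^2+\|\mathrm Nf-A_t'\|^2+\frac{2\varepsilon}r.
$$

Thus, $L_r\le rk'\delta^{-r}$. Truncate $H_r$ at depth $\lceil rk'\delta^{-r}/\varepsilon\rceil$, with output $0$. By Markov's inequality, this adds at most $\varepsilon$ to the error. The resulting tree $H'$ has depth $(rk/\varepsilon)^{O(r)}$ and satisfies

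$$
\|\mathrm Nf-H'\|^2\le\sum_t\|\mathrm N(f-A_t)\|^2+4\varepsilon.\tag{11}
$$

Since $\mathrm N$ is a self-adjoint contraction,

$$
\|f-\mathrm NH'\|^2\le\|f\|^2-\|\mathrm Nf\|^2+\|\mathrm Nf-H'\|^2.\tag{12}
$$

Now, $\|f\|^2-\|\mathrm Nf\|^2=\sum_T(1-(1-\tau)^{2|T|})\|f_T\|^2$. The sets with $|T|\le rk$ contribute at most $2\tau rk=\varepsilon$. Any larger $T$ has more than $k$ elements in some block $I_t$. For that block, $(A_t)_T=0$, and so $f_T=(f-A_t)_T$. Consequently,

$$
\|f\|^2-\|\mathrm Nf\|^2\le\varepsilon+\sum_t\big(\|f-A_t\|^2-\|\mathrm N(f-A_t)\|^2\big).\tag{13}
$$

Combining (11), (12), and (13) gives $\|f-\mathrm NH'\|^2\le\sum_t\|f-A_t\|^2+5\varepsilon$. Finally, replace the mixture $\mathrm NH'$ by the mean of $\lceil1/\varepsilon\rceil$ suitable draws, at a further cost of $\varepsilon$, and rescale $\varepsilon$. □

Choosing the partition at random gives a converse to switching lemmas. Suppose that a random restriction leaves each coordinate free with probability $1/r$, and that the restricted function is, on average, within squared error $\gamma$ of a tree of depth $k$. Then $f$ is within $r\gamma+\varepsilon$ of a tree of depth $(rk/\varepsilon)^{O(r)}$. For local explanations, we obtain the following.

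**Corollary 2.** Let $\boldsymbol x$ follow a product distribution $\mu$, let $r\ge2$ be an integer, and let $\varepsilon\in(0,1/2]$. Suppose that $\boldsymbol z$ is obtained by perturbing the features independently, each in one of two ways:

- the feature is resampled from its marginal $\mu_j$ with a fixed probability of at least $1/r$;
- the feature is standard Gaussian, and $z_j=\rho_jx_j+\sqrt{1-\rho_j^2}\,\xi_j$, where $\xi_j$ is an independent standard Gaussian and $1-\rho_j^2\ge1/r$.

If a model $f$ with values in $[-1,1]$ has local surrogates that are trees of depth $k\ge1$, with mean fidelity error $\gamma$, then some tree $H$ of depth $(rk/\varepsilon)^{O(r)}$ satisfies $\|f-H\|^2\le r\gamma+\varepsilon$. Moreover, the set $Q(\boldsymbol x)$ of features read by $H$ on $\boldsymbol x$ satisfies

$$
\mathbb E_{\boldsymbol x}\,\mathsf P_{\boldsymbol x,\mu}(Q(\boldsymbol x))\le\sqrt{2(r\gamma+\varepsilon)}.
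$$

*Proof.* Clip the surrogates to $[-1,1]$. Introduce independent variables $\omega_{j,t}\sim\mu_j$, and let block $t$ consist of the variables $(\omega_{j,t})_{j\in[d]}$. We define $\boldsymbol z$ and instances $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(r)}$ from these variables and auxiliary randomness.

For a resampled feature, draw an auxiliary index $b_j$ uniformly from $[r]$, and set $z_j=\omega_{j,b_j}$. Let $x_j^{(t)}=z_j$ if $b_j\neq t$ and an auxiliary coin succeeds. Otherwise, let $x_j^{(t)}$ be an auxiliary draw from $\mu_j$. This realizes any resampling probability of at least $1/r$.

For a Gaussian feature, set $z_j=r^{-1/2}\sum_t\omega_{j,t}$. Let $x_j^{(t)}$ be a unit-variance linear combination of $\sum_{t'\ne t}\omega_{j,t'}$ and an auxiliary Gaussian. This realizes any correlation with $\rho_j^2\le1-1/r$.

Each pair $(\boldsymbol x^{(t)},\boldsymbol z)$ has the law of $(\boldsymbol x,\boldsymbol z)$. We can therefore fix the auxiliary randomness so that the functions $A_t=g_{\boldsymbol x^{(t)}}(\boldsymbol z)$ have total error at most $r\gamma$. The law of $\boldsymbol z$ is still $\mu$. Since $\boldsymbol x^{(t)}$ does not depend on block $t$, Theorem 4 applies and gives a tree on the variables $\omega_{j,t}$.

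To simulate this tree on $\boldsymbol z$, answer the first query to any $\omega_{j,t}$ by reading $z_j$ and sampling $(\omega_{j,1},\dots,\omega_{j,r})$ given $z_j$. Fixing the best random coins yields $H$.

For the last claim, draw $\boldsymbol x\sim\mu$, and obtain $\boldsymbol z$ by resampling the features outside $Q(\boldsymbol x)$. Given the leaf, $\boldsymbol x$ and $\boldsymbol z$ are i.i.d. Hence, $\mathbb E(f(\boldsymbol z)-f(\boldsymbol x))^2\le2\|f-H\|^2$, and Jensen's inequality concludes. □

The exponent in Corollary 2 is optimal up to a constant factor. Indeed, resampling uniform bits with probability $1/r$ gives $\rho=1-1/r$, and so $\alpha=r^2/(2r-1)>r/2$. By Theorem 1, depth $k^{r/2}$ can then be insufficient.

## 8 CONCLUSIONS

For bounded models, independent features, and the fixed neighborhoods studied here, being simple around most instances forces a model to be simple globally, up to a polynomial. For sparse surrogates over finite i.i.d. features, we identified the exact exponent and the exact loss in error. In the Boolean setting, both equal $\cosh^2(\sigma/2)$, and the resulting feature set is a probabilistic explanation that can be computed efficiently. Under these assumptions, a superpolynomial advantage of local over global surrogates requires neighborhoods that shrink as $k$ grows.

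Our guarantees are averages over a product distribution, and their constants are too large to be informative at very small sparsity levels. Two questions remain open. The first is whether adaptive surrogates obey the same exact exponent as sparse ones. The second is which forms of dependence between features preserve a polynomial bound.

## A ADDITIONAL THEORETICAL BACKGROUND

Section 5 uses the following two forms of hypercontractivity.

**Theorem 5** ([Ahlswede and Gács, 1976]). Let $\nu$ and $s$ be as in Section 3. For every $s'\in(s,1)$, there is a finite $p\ge1/s'$, depending only on $\nu$ and $s'$, such that for every $d$ and every $\phi:\mathcal X^d\to\mathbb R$,

$$
\big\|\mathbb E[\phi(\boldsymbol x)\mid\boldsymbol z]\big\|_p\le\|\phi(\boldsymbol x)\|_{s'p}.
$$

In the Boolean setting, this is the Bonami–Beckner inequality, and one can take $p=(1-\rho^2)/(s'-\rho^2)$.

**Theorem 6** (Bonami's lemma, see [O'Donnell, 2014, Chapter 9]). If $h:\{\pm1\}^d\to\mathbb R$ has degree at most $D$, then $\|h\|_4^2\le3^D\|h\|_2^2$ under the uniform distribution.
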